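\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\e}{\varepsilon}
\newcommand{\Gor}{G_2^{or}}
\newcommand{\Gand}{G_2^{and}}

\begin{document}

\title{Search-and-Rescue Rendezvous Solved by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players of speed at most one start on a line at a known distance $D$,
facing random directions, and may agree on different strategies. In the
search-and-rescue games of Leone and Alpern they may also drop gifts for each
other. The least expected duration is $21D/16$ when one player has a gift,
$5D/4$ when both have one and either may be found, and $3D/2$ when the players
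must meet or find both gifts. These values were obtained with a computer. We
give a short proof by hand, valid for arbitrary paths and dropping times. Its
lower bounds use only the fact that a gift lies where its owner has been, so
they remain true if a player with a gift is given any number of them. For the
original games we also determine all optimal dropping times.
\end{abstract}

\section{Introduction}

In asymmetric rendezvous on the line, two players who cannot see each other are
placed a known distance $D$ apart, each facing a random direction. They move at
speed at most one, following strategies agreed in advance, and wish to meet in
least expected time. Alpern and Gal \cite{AG} showed that this time is $13D/8$.

Leone and Alpern \cite{LA} let a player drop a gift, such as water or a message,
at a time of his choice. They defined three games, each of which ends if the
players meet. In $G_1$ only Player II has a gift, and the game also ends when
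Player I finds it. In $\Gor$ both have a gift, and the game also ends when
either finds the other's. In $\Gand$ both have a gift, and the game also ends
when each has found the other's. Table~\ref{tab:main} gives the solutions.

\begin{table}[ht]
\centering
\begin{tabular}{l|lll}
Game & Optimal dropping times & Value & For $D=16$\\ \hline
$G_1$ & $D/4$ & $21D/16$ & $21$\\
$\Gor$ & $(0,0)$, $(D/2,D/2)$ & $5D/4$ & $20$\\
$\Gand$ & $(0,0)$, $(D/2,D/2)$, $(x,D/4)$, $(D/4,x)$ & $3D/2$ & $24$
\end{tabular}
\caption{Solutions of the three games. The time $x$ is arbitrary.}
\label{tab:main}
\end{table}

The difficulty lies in the lower bounds. In \cite{LA} the turning points of
optimal paths are restricted to a finite set, the remaining strategies are
enumerated by a program for each dropping time in a fine mesh, and continuity
estimates cover the gaps. This places each value in a short interval. The
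journal version \cite{LBA} solves the games through families of linear programs.

Our proof needs neither a normal form for paths nor a computation. We ignore
where the gifts are, and credit a player with a find as soon as he reaches a
point that the other has visited. The dropping times then disappear from the
problem. For $G_1$ and $\Gand$ it remains to count the time a player spends
moving the wrong way, and for $\Gor$ to follow the two ends of the interval he
has explored. The optimal dropping times come from the cases of equality. They
agree with those reported in \cite{LA}, except that the pair $(0,0)$ for $\Gor$
is missing there.

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} states
the model and the main theorem. Section~\ref{sec:upper} lists strategies that
attain the values. Section~\ref{sec:loss} contains two lemmas on lost time, and
Section~\ref{sec:lower} proves the three lower bounds. The dropping times are
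found in Section~\ref{sec:drop}.

\section{Literature Review}\label{sec:lit}

The continuous rendezvous problem was formalized by Alpern \cite{A}. The
asymmetric problem on the line, and its reduction to four equally likely initial
configurations, are due to Alpern and Gal \cite{AG}. Alpern and Beck \cite{AB}
recast it as a search on two lines by searchers who share one unit of speed. Our
division of each player's time between his two directions is a device of a
similar kind.

Baston and Gal \cite{BG} let the players mark their starting points, which
lowers the expected meeting time to $3D/2$. Leone and Alpern \cite{LAm} showed by
an algorithmic method that the value is still $3D/2$ if one or both players have
a marker to drop at a chosen time. Corollary~\ref{cor:markers} recovers this value
and allows any number of markers. Leone and Cohen \cite{LC} use linear programs
to treat markers when the speeds differ.

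The closest works are \cite{LA} and its journal version by Leone, Buwaya and
Alpern \cite{LBA}. The latter also treats symmetric strategies, a minmax
objective, and gifts that must be dropped at the start, so we claim no priority
for the pair $(0,0)$. Our detailed comparisons refer to \cite{LA}; we have not
consulted the full text of \cite{LBA}. All paths in Section~\ref{sec:upper} are
taken from \cite{LA}, where the pair with both drops at time $0$ is credited to
\cite{BG}. No earlier result is used in our proofs.

\section{Formalization of the Problems}\label{sec:model}

By scaling we take $D=1$. A \emph{path} is a function $f:[0,\infty)\to\mathbb R$
with $f(0)=0$ and $|f(t)-f(s)|\le|t-s|$. It gives a player's displacement in the
direction he first faces. Player I chooses a path $f$, Player II a path $g$, and
a player with a gift chooses a dropping time. Each follows this plan until he
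meets the other or finds the other's gift, and he receives no other information.
In $\Gand$ play may continue after a find, and the finder may then act as he
likes, at speed at most one. (The strategies of \cite{LA} for $\Gand$ need this
freedom.)

There are four equally likely \emph{scenarios} $k=(\e_k,\delta_k)\in\{+,-\}^2$.
Here $\e_k=+$ if I starts out facing II, and $\delta_k=+$ if II starts out facing
I. In scenario $(\e,\delta)$ the planned displacements of the players towards
each other are $\e f$ and $\delta g$. So the position of I at time $s$ is that of
II at time $t$ exactly when
\[
\e f(s)+\delta g(t)=1 .
\]
Two scenarios are \emph{opposite} if they differ in both signs. Replacing $f$ by
$-f$, or $g$ by $-g$, only permutes the scenarios. We refer to this as
\emph{choosing signs}.

Let $T_k$ be the time at which the game ends in scenario $k$, and let
$S=\sum_kT_k$. The value of the game is the least possible $S/4$. Randomizing
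cannot lower it, since that only averages over pairs of strategies. In proving
lower bounds we may assume that every $T_k$ is finite.

\begin{theorem}\label{thm:main}
The values of $G_1$, $\Gor$ and $\Gand$ are $21/16$, $5/4$ and $3/2$. The
dropping times that occur in optimal plans are exactly those of
Table~\ref{tab:main}.
\end{theorem}

Throughout, a prime marks a quantity belonging to Player II. It never denotes a
derivative.

\section{Upper bounds for the three games}\label{sec:upper}

As in \cite{LA}, $[t_1,t_2,\dots]$ is the path that starts forward at full speed
and reverses at the listed times, and $[\tau;t_1,t_2,\dots]$ is the same path
with a drop at time $\tau$.

\begin{proposition}\label{prop:upper}
One can attain $S=21/4$ in $G_1$, $S=5$ in $\Gor$ and $S=6$ in $\Gand$, with any
of the dropping times in Table~\ref{tab:main}.
\end{proposition}

\begin{proof}
Following the paths in each scenario gives these ending times.
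\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ll|cccc}
Game & I & II & $T_{++}$ & $T_{+-}$ & $T_{-+}$ & $T_{--}$\\ \hline
$G_1$ & $[\frac34]$ & $[\frac14;\frac14,\frac32]$
 & $\frac34$ & $\frac34$ & $\frac94$ & $\frac32$\\ \hline
$\Gor$ & $[0;1]$ & $[0;1]$ & $\frac12$ & $1$ & $1$ & $\frac52$\\
 & $[\frac12;\frac12]$ & $[\frac12;\frac12]$
 & $\frac12$ & $\frac32$ & $\frac32$ & $\frac32$\\ \hline
$\Gand$ & $[0;1]$ & $[0;1]$ & $\frac12$ & $\frac32$ & $\frac32$ & $\frac52$\\
 & $[\frac12;\frac12,\frac32]$ & $[\frac12;\frac12,\frac32]$
 & $\frac12$ & $2$ & $2$ & $\frac32$\\
 & $[x;\frac34]$ & $[\frac14;\frac14,\frac34,\frac74]$
 & $1$ & $\frac34$ & $\frac74$ & $\frac52$
\end{tabular}
\end{center}
In $\Gand$ a player who finds a gift runs straight on until they meet. The
exception is I's gift in the last row, which II ignores. In that row the players
may also exchange roles.
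\end{proof}

\section{The time lost by one player}\label{sec:loss}

Put
\[
F_\pm(t)=\frac{t\pm f(t)}2,\qquad F'_\pm(t)=\frac{t\pm g(t)}2 .
\]
These functions are nonnegative and nondecreasing, with $F_++F_-=t$ and
$F_+-F_-=f$. For a path of full speed, $F_+$ and $F_-$ are the times spent moving
forward and backward.

In $G_1$ and $\Gand$ we shall attach to each scenario $k=(\e,\delta)$ a time
$p_k$, at which I stands where II has been, and two times
$\alpha_k,\alpha'_k\le p_k$, at which I and II respectively occupy one and the
same point. Write
\begin{align*}
h_k&=F_\e(p_k), & w_k&=F_{-\e}(p_k),\\
x_k&=\e f(\alpha_k), & u_k&=F_{-\e}(\alpha_k),\\
x'_k&=\delta g(\alpha'_k), & u'_k&=F'_{-\delta}(\alpha'_k).
\end{align*}
Thus $p_k=h_k+w_k$, where $h_k$ is the time I spends heading towards II and $w_k$
is his \emph{loss}. Also $\alpha_k=x_k+2u_k$ and $\alpha'_k=x'_k+2u'_k$. This
section assumes only that, for every $k$,
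\begin{equation}\label{eq:hyp}
x_k+x'_k=1\qquad\text{and}\qquad h_k\ge\tfrac12+u'_k .
\end{equation}

Call a number $z$ \emph{admissible for $k$} if $z\ge x_k+u_k$ and
$z\ge\frac12+u'_k$. The number $h_k$ is admissible, since
$h_k\ge F_\e(\alpha_k)=x_k+u_k$. So is any time $t\ge\max(\alpha_k,\alpha'_k)$,
since $t\ge\alpha_k$ and $t\ge(\alpha_k+\alpha'_k)/2=\frac12+u_k+u'_k$.

\begin{lemma}\label{lem:pair}
If $\delta_i\ne\delta_j$ and $z_i,z_j$ are admissible for $i,j$ respectively, then
\[
z_i+z_j\ge\tfrac32+\min(u_i,u_j).
\]
\end{lemma}

\begin{proof}
Say $\alpha'_i\le\alpha'_j$. Then
$u'_j=F'_{\delta_i}(\alpha'_j)\ge F'_{\delta_i}(\alpha'_i)\ge x'_i$. Hence
$z_i+z_j\ge(x_i+u_i)+(\frac12+x'_i)=\frac32+u_i$.
\end{proof}

List the scenarios in order of increasing $p_k$, breaking ties in any fixed way.
By monotonicity of $F_\pm$,
\begin{equation}\label{eq:order}
\text{if $i$ precedes $j$ and $\e_i\ne\e_j$, then }\
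w_j\ge h_i\ge\tfrac12\ \text{ and }\ w_i+w_j\ge p_i .
\end{equation}
Call the list \emph{blocked} if its first two scenarios have the same $\e$, and
\emph{mixed} otherwise. Let $n$ be its second scenario, and put $H=h_n$, $L=w_n$
and $W=\sum_kw_k$.

\begin{lemma}\label{lem:list}
If the list is blocked, then $H\ge\frac34$, the last two losses are each at least
$H$, and $W\ge2H+L$. If it is mixed, then every loss after the first is at least
$\frac12$, and $W\ge2$. In particular $W\ge\frac32$ always.
\end{lemma}

\begin{proof}
In a blocked list the first two scenarios differ in $\delta$ and both have
$h_k\le H$. So $2H\ge\frac32$ by Lemma~\ref{lem:pair}, and the rest follows from
\eqref{eq:order}.

Number a mixed list $1,2,3,4$. Each scenario after the first is preceded by one
with the other $\e$, so its loss is at least $\frac12$. Moreover $\e_1\ne\e_2$
and $\e_3\ne\e_4$. Two of the first three scenarios, say $i$ and $j$, are
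opposite, so $p_3=F_+(p_3)+F_-(p_3)\ge h_i+h_j$. By \eqref{eq:order} and
Lemma~\ref{lem:pair},
\begin{equation}\label{eq:mixed}
w_1+w_2\ge p_1\ge\tfrac12,\qquad w_3+w_4\ge p_3\ge\tfrac32 .
\end{equation}
Hence $W\ge2$.
\end{proof}

\section{Bounding the optimal solutions}\label{sec:lower}

\begin{theorem}[$G_1$-game]\label{thm:one}
Every pair of strategies in $G_1$ has $S\ge21/4$.
\end{theorem}

\begin{proof}
When scenario $k$ ends, I stands at a point that II has visited. Let
$p_k=\alpha_k=T_k$, and let $\alpha'_k\le T_k$ be the time of such a visit. Then
$x_k+x'_k=1$ and $2h_k=T_k+x_k\ge\alpha'_k+x_k=1+2u'_k$, so \eqref{eq:hyp} holds.
Also $u_k=w_k$.

Let $\omega$ be the smaller loss of the two scenarios whose $\e$ differs from
that of the first in the list. Apply Lemma~\ref{lem:pair} to these two scenarios
and to the other two. This gives
\[
S=\sum_kh_k+W\ge3+\omega+W .
\]
By Lemma~\ref{lem:list}, a mixed list has $S\ge3+\frac12+2=\frac{11}2$, and a
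blocked list has $S\ge3+3H+L\ge\frac{21}4$.
\end{proof}

\begin{theorem}[$\Gand$-game]\label{thm:and}
Every pair of strategies in $\Gand$ has $S\ge6$.
\end{theorem}

\begin{proof}
\emph{Reduction to losses.} Fix a scenario $k=(\e,\delta)$. Let $X(t)$ and $Y(t)$
be the actual displacements of I and II towards each other, and let $\bar X(t)$
and $\bar Y(t)$ be their maxima over $[0,t]$. Let $p_k$ be the first time that
$X+\bar Y=1$, and $p'_k$ the first time that $\bar X+Y=1$. These are the first
times at which I and II stand where the other has been. Nothing can be found
earlier, so
\[
T_k\ge\max(p_k,p'_k),\qquad X=\e f\text{ on }[0,p_k],\qquad
Y=\delta g\text{ on }[0,p'_k].
\]
Let $s\le\min(p_k,p'_k)$ be the first time that $\bar X+\bar Y=1$, when the two
visited intervals touch. Let $\alpha_k$ and $\alpha'_k$ be the first times at
which $X$ and $Y$ take the values $\bar X(s)$ and $\bar Y(s)$. Then
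$x_k+x'_k=1$. One of $\alpha_k,\alpha'_k$ equals $s$, and therefore
\begin{equation}\label{eq:finder}
\alpha_k=p_k\qquad\text{or}\qquad\alpha'_k=p'_k .
\end{equation}
Whatever II does after time $\alpha'_k$, his speed gives
\begin{equation}\label{eq:speed}
1-\e f(p_k)=\bar Y(p_k)\le x'_k+p_k-\alpha'_k ,
\end{equation}
which rearranges to $h_k\ge\frac12+u'_k$. Thus Section~\ref{sec:loss} applies to
Player I. It applies to Player II as well, with the roles of $\e$ and $\delta$
exchanged, with $h'_k=F'_\delta(p'_k)$ and $w'_k=F'_{-\delta}(p'_k)$, and with his
own list ordered by $p'_k$.

If $\alpha_k=p_k$, then $u_k=w_k$ and
\begin{equation}\label{eq:loss}
T_k\ge p'_k=h'_k+w'_k\ge\tfrac12+w_k+w'_k .
\end{equation}
By symmetry the same bound on $T_k$ holds if $\alpha'_k=p'_k$. So
$S\ge2+W+W'$, and we must show that $W+W'\ge4$.

\medskip
\emph{A link between the players.} If $\e_l\ne\e_k$ and $p_l\le p_k$, then
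\begin{equation}\label{eq:link}
h'_k\ge\tfrac12+h_l\qquad\text{or}\qquad h'_k\ge1+w'_k-w_l .
\end{equation}
Indeed, if $\alpha_k\ge p_l$ then $u_k\ge h_l$, and $h'_k\ge\frac12+u_k$ gives the
first inequality. If $\alpha_k<p_l$ then $x_k\le F_{\e_k}(p_l)=w_l$. In this case
$\alpha'_k=p'_k$ by \eqref{eq:finder}, so $h'_k-w'_k=x'_k\ge1-w_l$.

\medskip
\emph{The total loss.} If both lists are mixed, Lemma~\ref{lem:list} gives
$W+W'\ge4$. So suppose that I's list is blocked, and choose signs so that it
begins with the two scenarios having $\e=+$. Let $k$ be the first scenario with
$\e=-$ in II's list, and let $l$ be its opposite.

\smallskip
\emph{Case 1: $k$ precedes $l$ in II's list.} Then in II's list $k$ precedes both
scenarios with the other $\delta$, just as in I's list $l$ precedes both with the
other $\e$. By \eqref{eq:order},
\[
W\ge2h_l+w_l,\qquad W'\ge2h'_k+w'_k .
\]
We have \eqref{eq:link} and also its mirror image,
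\begin{equation}\label{eq:mirror}
h_l\ge\tfrac12+h'_k\qquad\text{or}\qquad h_l\ge1+w_l-w'_k .
\end{equation}
The two left inequalities cannot both hold. If the two right ones hold, then
$h_l+h'_k\ge2$ and $W+W'\ge4+w_l+w'_k$. If the left one of \eqref{eq:link} and the
right one of \eqref{eq:mirror} hold, then
\[
W'\ge1+2h_l+w'_k\ge2+h_l\ge\tfrac52 ,
\]
while $W\ge\frac32$. In the remaining possibility $W\ge\frac52$ and
$W'\ge\frac32$, in the same way.

\smallskip
\emph{Case 2: $l$ precedes $k$ in II's list.} We use \eqref{eq:order} for II three
times. First, $w'_k\ge\frac12$. Second, the two scenarios with $\e=-$ contribute
at least $p'_k=h'_k+w'_k$ to $W'$, and \eqref{eq:link} with $n$ in place of $l$
gives
\[
p'_k\ge\min(1+H,\;2-L).
\]
Third, the two scenarios $i,j$ with $\e=+$ contribute at least $p'_i$, where $i$
is the earlier in II's list. As $p'_i$ is admissible for $i$,
Lemma~\ref{lem:pair} gives $p'_i\ge\frac32-h_j\ge\frac32-H$. Adding
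$W\ge2H+L$, we obtain
\begin{equation}\label{eq:casetwo}
W+W'\ge\min\bigl(\tfrac52+2H+L,\ \tfrac72+H\bigr)\ge4 ,
\end{equation}
because $H\ge\frac34$.
\end{proof}

For $\Gor$ we need only the explored intervals. Let $M(t)$ be the larger and
$m(t)$ the smaller of the numbers $\max_{[0,t]}f$ and $\max_{[0,t]}(-f)$. Define
$M'$ and $m'$ from $g$ in the same way. All four functions are continuous and
nondecreasing.

\begin{lemma}\label{lem:ends}
For all times $s$ and $t$ we have $t\ge3m(t)$, and
\[
s\ge M(s)+2m(t)\qquad\text{or}\qquad t\ge2M(s)+m(t).
\]
\end{lemma}

\begin{proof}
Visiting both ends of the explored interval takes time, so
$s\ge M(s)+2m(s)\ge3m(s)$ for every $s$. This proves the first claim, and the
second if $m(t)\le m(s)$. If $m(t)>m(s)$, the player has reached distance $M(s)$
on one side by time $s$, and between times $s$ and $t$ he reaches distance $m(t)$
on the other. So $t\ge2M(s)+m(t)$.
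\end{proof}

\begin{lemma}\label{lem:cross}
If $M(s)+m'(s)\ge1$ and $m(t)+M'(t)\ge1$, then $s+t\ge2+m'(s)+m(t)$.
\end{lemma}

\begin{proof}
Put $\xi=m(t)$ and $\xi'=m'(s)$. Lemma~\ref{lem:ends} for the two players gives
\begin{align*}
s&\ge1-\xi'+2\xi &&\text{or} & t&\ge2-2\xi'+\xi,\\
t&\ge1-\xi+2\xi' &&\text{or} & s&\ge2-2\xi+\xi'.
\end{align*}
If both left inequalities hold, add them. Otherwise add a right inequality that
holds to $s\ge3\xi'$ or to $t\ge3\xi$, respectively.
\end{proof}

\begin{theorem}[$\Gor$-game]\label{thm:or}
Every pair of strategies in $\Gor$ has $S\ge5$.
\end{theorem}

\begin{proof}
Scenario $(\e,\delta)$ cannot end before
$\max_{[0,t]}\e f+\max_{[0,t]}\delta g\ge1$. At each time these four sums are, in
some order,
\[
M+M',\qquad M+m',\qquad m+M',\qquad m+m' .
\]
Let $e,a,b,c$ be the first times at which the latter sums, respectively, reach
$1$. The $r$th smallest ending time is at least the $r$th smallest of $e,a,b,c$,
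so $S\ge e+a+b+c$. Clearly $e\ge\frac12$ and $a,b\le c$.

Put $\xi=m(b)$, $\xi'=m'(a)$, $\mu=m(c)$ and $\mu'=m'(c)$, so that $\mu+\mu'=1$.
Lemma~\ref{lem:cross} with $(s,t)=(c,b)$ and $(s,t)=(a,b)$ gives
\begin{equation}\label{eq:both}
b+c\ge2+\xi+\mu'\qquad\text{and}\qquad a+b\ge2+\xi+\xi' .
\end{equation}
Lemma~\ref{lem:ends} with $(s,t)=(a,c)$ gives
\begin{equation}\label{eq:either}
a\ge1-\xi'+2\mu\qquad\text{or}\qquad c\ge2-2\xi'+\mu .
\end{equation}
Add whichever inequality of \eqref{eq:either} holds to the one on the same side
of \eqref{eq:both}. Either way we get the first of the bounds
\begin{equation}\label{eq:final}
a+b+c\ge4+\mu+\xi-\xi',\qquad a+b+c\ge4+\mu'+\xi'-\xi ,
\end{equation}
and exchanging the players gives the second. Their average is
$a+b+c\ge\frac92$.
\end{proof}

With Proposition~\ref{prop:upper}, the three theorems give the values in
Theorem~\ref{thm:main}. Their proofs never count the gifts, so they give a little
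more.

\begin{corollary}\label{cor:markers}
The three values are unchanged if each player who has a gift may leave any number
of them, even a continuous trail, finding one of which counts as finding his
gift. If instead the players have markers, at least one in all, and only a meeting
ends the game, then the value is $3/2$.
\end{corollary}

\begin{proof}
The lower bounds use only that a find takes place at a point the other player has
visited. In the marker game $T_k\ge\max(p_k,p'_k)$ still holds, so the proof of
Theorem~\ref{thm:and} applies. The last strategy pair of
Proposition~\ref{prop:upper} needs one marker and always ends in a meeting.
\end{proof}

\section{Application to the dropping times}\label{sec:drop}

We return to the original games and finish the proof of Theorem~\ref{thm:main}.
By Proposition~\ref{prop:upper} the dropping times of Table~\ref{tab:main} are
optimal. The cases of equality above show that there are no others.

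\begin{proposition}[$G_1$-game]\label{prop:dropone}
If $S=21/4$, the gift is dropped at time $\frac14$.
\end{proposition}

\begin{proof}
The list is blocked, with $H=\frac34$ and $L=0$. After choosing signs, $f(t)=t$
up to time $p_n=\frac34$, and both scenarios with $\e=+$ have
$\alpha'_k\le\frac34$ and $x'_k\ge\frac14$. So $g$ reaches both $\frac14$ and
$-\frac14$ by time $\frac34$. Up to sign, this forces $g=[\frac14]$ on
$[0,\frac34]$. Scenario $(+,+)$ can then end by time $\frac34$ only if the gift is
left at II's turning point, at time $\frac14$.
\end{proof}

\begin{proposition}[$\Gor$-game]
If $S=5$, the dropping times are $(0,0)$ or $(\frac12,\frac12)$.
\end{proposition}

\begin{proof}
The ending times are $e,a,b,c$, with $e=\frac12$ and $a+b+c=\frac92$, and both
bounds \eqref{eq:final} are equalities. Choose signs so that $f(t)=g(t)=t$ on
$[0,\frac12]$. Then $a\ge1+\xi'$, since either $\xi'=0$ and $M(a)=1$, or II must
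come back past his starting point. Likewise $b\ge1+\xi$. We claim that $a=b=1$ or
$a=b=c=\frac32$.

If the left inequality of \eqref{eq:either} and its mirror image both hold, then
$a+b\ge4-\xi-\xi'\ge3$, as $\xi\le\mu$ and $\xi'\le\mu'$. Hence $c\le\frac32$ and
$a=b=c=\frac32$. Otherwise the right inequality of \eqref{eq:both} was used in
deriving \eqref{eq:final}, so it is an equality. Then $a=1+\xi'$ and $b=1+\xi$.
Say $a\le b$. If $\xi=0$ then $a=b=1$. If $\xi>0$, then I reverses at time
$\frac12$ and runs straight until time $b$. Since $\xi=1-M'(b)\le\frac12$, we have
$M(a)=\frac12$. So $\xi'=\frac12$ and $a=b=c=\frac32$. This proves the claim.

If $a=b=1$, then $f(t)=g(t)=t$ on $[0,1]$, and scenarios $(+,-)$ and $(-,+)$ end
at time $1$. If $a=b=c=\frac32$, then $\mu=\mu'=\frac12$ by Lemma~\ref{lem:ends},
so $f=g=[\frac12]$ on $[0,\frac32]$, and those scenarios end at time $\frac32$.
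In each of them the players are then apart, and their visited intervals share a
single point, where a gift must lie. Its owner was there only at time $0$ in the
first case, and only at time $\frac12$ in the second. The owner is I in one
scenario and II in the other.
\end{proof}

\begin{proposition}[$\Gand$-game]
If $S=6$, then both gifts are dropped at time $0$, or both at time $\frac12$, or
one of them at time $\frac14$.
\end{proposition}

\begin{proof}
We have $W+W'=4$, and $T_k=\frac12+w_k+w'_k$ in every scenario. We first note a
consequence.

\smallskip
$(*)$ \emph{Suppose that in scenario $(\e,\delta)$ the visited intervals first
touch at time $\theta$, with I at the common point and II elsewhere. If $F_\e$ is
constant just after $\theta$, then II has left his gift at that point.}

\smallskip\noindent
Indeed, here $\alpha_k=p_k=\theta<p'_k$. Equality in \eqref{eq:loss} means
equality in the mirror image of \eqref{eq:speed}, so I runs straight towards II
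during $[\theta,p'_k]$. His plan takes him the other way, so he has found the gift
at time $\theta$.

The proof of Theorem~\ref{thm:and} leaves three ways to have $W+W'=4$. Note that
equality in \eqref{eq:casetwo} forces $W=2H+L=\frac32$.

\smallskip
\emph{(a) One player, say I, has total loss $\frac32$.} His list is blocked,
$H=\frac34$, $L=0$, and his last two losses equal $\frac34$. As in
Proposition~\ref{prop:dropone}, we may take $f(t)=t$ and $g=[\frac14]$ on
$[0,\frac34]$. The last two scenarios have $p_k=h_k+w_k\ge\frac54$, so $F_+$ is
constant on $[\frac34,\frac54]$. By $(*)$ in scenario $(+,+)$, II drops at time
$\frac14$.

\smallskip
\emph{(b) In Case 1, $w_l=w'_k=0$, $h_l=h'_k=1$ and $W=W'=2$.} We may take
$f(t)=g(t)=t$ on $[0,1]$. The two scenarios with $\e=-$ have losses at least
$h_l=1$, hence exactly $1$, and they end I's list at times at least $\frac32$. So
$F_+$ is constant on $[1,\frac32]$. By $(*)$ in scenario $(+,-)$, II drops at time
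$0$. By symmetry so does I.

\smallskip
\emph{(c) Both lists are mixed and $W=W'=2$.} Equality in \eqref{eq:mixed} gives
$p_1=\frac12$, $w_1=0$ and $w_2=\frac12$. So, after choosing signs,
$f=[\frac12]$ on $[0,p_2]$. Likewise $g=[\frac12]$ up to the second time in II's
list. By the earlier of these two times the visited intervals have touched in two
scenarios, which on such paths cannot happen before time $\frac32$. Hence
$f=g=[\frac12]$ on $[0,\frac32]$. It follows that $w_{++}=0$ and
$w_{-+}=w_{--}=\frac12$, so $w_{+-}=1=F_-(\frac32)$. Also
$h_{+-}\ge\frac12+u'_{+-}=1$, so $p_{+-}\ge2$ and $F_-$ is constant on
$[\frac32,2]$. By $(*)$ in scenario $(-,+)$, II drops at time $\frac12$. By
symmetry so does I.
\end{proof}

\end{document}
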